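# Near-Identity Targets Can Defeat Linear Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt and Ma showed that a deep linear residual network has a global minimizer of small spectral norm, and no bad critical point at which every residual matrix has norm below one. Neither statement depends on the dimension or on the data covariance. We ask whether a convergence theorem can have the same generality.

It cannot. For every depth $\ell\ge2$ and every $\varepsilon>0$, we give a covariance and a target within spectral distance $\varepsilon$ of the identity for which gradient flow, started at the identity, converges to a bad critical point. We also prove that convergence is guaranteed within distance $c/\log D$, where $D=\min\{d,1+\log\kappa\}$, $d$ is the dimension and $\kappa$ is the condition number of the covariance. Earlier guarantees gave a radius polynomially small in $d$ and $\kappa$. Together, the two results show that the largest safe radius is $(\log D)^{-\Theta(1)}$.

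## 1 Introduction

A linear residual network computes the matrix $W=(I+A_\ell)\cdots(I+A_1)$. For a target $R\in\mathbb R^{d\times d}$ and inputs with covariance $\Sigma\succ0$, its excess risk is
$$f(A)=\|(W-R)\Sigma^{1/2}\|_F^2 .$$
Let $\|\cdot\|$ denote the spectral norm, and let $\mathcal B_\tau=\{A:\max_i\|A_i\|\le\tau\}$. Hardt and Ma [9] proved that, for a well-conditioned target with positive determinant, $\mathcal B_{O(1/\ell)}$ contains a global minimizer. They also proved that the gradient is large compared with the error throughout $\mathcal B_\tau$, for every $\tau<1$.

As they point out, these facts give convergence only if training stays in the ball. The most favorable case for closing this gap is $\|R-I\|\le\varepsilon$ with $\varepsilon$ tiny and $A(0)=0$. The minimizer $A_i=R^{1/\ell}-I$ then lies within $2\varepsilon/\ell$ of the starting point, while every bad critical point is at distance at least $1$. We study how small $\varepsilon$ has to be.

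### 1.1 Our contributions

**No constant radius is safe.** Theorem 2.1 gives targets arbitrarily close to $I$ for which gradient flow leaves every $\mathcal B_\tau$ with $\tau<1$, and converges to a network all of whose layers are singular. The bad targets are not an isolated symmetric case: they disconnect the $\varepsilon$-ball around $I$. The main step is to construct a near-identity target whose trajectory rotates one plane through a full turn.

**A logarithmic radius is safe.** Theorem 3.1 closes the gap in [9] when $\|R-I\|$ and $\ell\max_i\|A_i(0)\|$ are at most $c/\log(2D)$. It needs no whitening, symmetry or balancedness.

**The size of the safe radius.** Consequently, the largest radius that guarantees convergence from the identity lies between
$$\frac{c}{\log D}\qquad\text{and}\qquad\frac{C}{(\log D)^{1/4}},$$
uniformly in the depth. Failure at distance $\varepsilon$ therefore requires dimension exponential, and condition number doubly exponential, in a power of $1/\varepsilon$, and such sizes suffice. We do not determine the exact power.

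### 1.2 Related work

The closest work is by Bartlett, Helmbold and Long [4], who take $\Sigma=I$. They prove convergence from the identity when $\|R-I\|_F$ is a small constant, or when $R$ is symmetric positive definite. They prove failure when $R$ is symmetric with a negative eigenvalue, which forces $\|R-I\|>1$. Arora, Cohen, Golowich and Hu [1] relax the local condition to $\|W(0)-R\|_F<\sigma_{\min}(R)$, for whitened data and nearly balanced layers.

For general covariances, Zou, Long and Gu [14] and Sander, Ablin and Peyré [12] prove convergence in our setting when $\sqrt{f(A(0))}\le c\,\lambda_{\min}(\Sigma)/\sqrt{\lambda_{\max}(\Sigma)}$. The largest spectral ball this covers has radius $O(1/\sqrt{d\kappa})$. Global guarantees are available if one changes the initialization [13] or widens the network [14].

We use the end-to-end equation of Arora, Cohen and Hazan [2], and its Riemannian interpretation by Bah, Rauhut, Terstiege and Westdickenberg [3]. Several classical ideas also enter:

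- The logarithm in both theorems is the norm of triangular truncation [10].
- Producing net motion from the area swept by a small path is standard in nonholonomic control [7].
- Our last step is a form of the topological obstruction to global stabilization [6].
- Lemma 2.2 is a quantitative separation of time scales in the manner of Tikhonov.

## 2 Failure of gradient flow near the identity

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. In particular they do not depend on the depth or the dimension.

Put $W_i=I+A_i$, $W_{>i}=W_\ell\cdots W_{i+1}$, $W_{<i}=W_{i-1}\cdots W_1$ and $E=W-R$. We normalize gradient flow as $\dot A=-\frac1{2\ell}\nabla f(A)$, that is,
$$\dot A_i=-\tfrac1\ell\,W_{>i}^\top E\Sigma\,W_{<i}^\top. \tag{2.1}$$
If every layer has least singular value at least $s$, then (2.1) gives the inequality of Hardt and Ma in the form
$$\dot f\le-2s^{2\ell-2}\lambda_{\min}(\Sigma)\,f. \tag{2.2}$$

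**Theorem 2.1.** *Let $\ell\ge2$ and $0<\varepsilon\le1/2$. There are a dimension $d\le\exp(C\varepsilon^{-4})$, a covariance $\Sigma\succ0$ with condition number at most $\exp(\exp(C\varepsilon^{-4}))$, and a target with $\|R-I\|<\varepsilon$, such that gradient flow from $A=0$ converges to a critical point at which every $I+A_i$ is singular. For this $\Sigma$, the targets with this property disconnect the ball $\{\|R-I\|<\varepsilon\}$.*

At the limit we have $\|A_i\|\ge1$ for all $i$, and $\|W-R\|\ge1-\varepsilon$. For each $\tau<1$ the flow leaves $\mathcal B_\tau$ in finite time. This escape therefore persists on an open set of targets, covariances and initializations, and for gradient descent with sufficiently small steps. We claim non-convergence itself only for gradient flow, and we do not claim that the bad targets have positive measure.

When $A(0)=0$, the layers stay balanced: $W_{i+1}^\top W_{i+1}=W_iW_i^\top$. The singular values of each layer are then the $\ell$-th roots of those of $W$, and by [2],
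$$\dot W=-\mathcal A_W(E\Sigma),\qquad \mathcal A_W(\Gamma)=\frac1\ell\sum_{k=0}^{\ell-1}(WW^*)^{\frac{\ell-1-k}{\ell}}\,\Gamma\,(W^*W)^{\frac k\ell}. \tag{2.3}$$
We will build the example from complex matrices. Regarding $\mathbb C^{d'}$ as $\mathbb R^{2d'}$ turns adjoints into transposes and preserves products, spectral norms and condition numbers. So a complex solution of (2.3) is also a real one.

We first describe the flow when the eigenvalues of $\Sigma$ are far apart, so that input directions are learned one at a time. Let $L$ be the subspace already learned, with orthogonal projection $P_L$. A matrix $Z$ is *supported on* $L$ if $Z=ZP_L$, and *vanishes on* $L$ if $ZP_L=0$. Write $\mathcal QZ=ZP_L$, and define
$$\mathcal P_{W,L}=\mathrm{id}-\mathcal A_W\mathcal Q(\mathcal Q\mathcal A_W\mathcal Q)^{-1}\mathcal Q,\qquad \mathcal S_{W,L}=\mathcal P_{W,L}\,\mathcal A_W,$$
with the inverse taken on the range of $\mathcal Q$. Thus $\mathcal P_{W,L}$ projects onto the matrices vanishing on $L$, and it kills $\mathcal A_W(\Gamma)$ whenever $\Gamma$ is supported on $L$.

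A *step* is specified by a unit vector $x\perp L$ and a destination vector $r$. It runs
$$\dot W=-\mathcal S_{W,L}\big((Wx-r)x^*\big) \tag{2.4}$$
to its limit, and then adds $x$ to $L$. It moves $Wx$ to $r$, leaves $WP_L$ fixed, and may drag the unlearned columns. While $W$ is near the unitary group, Claim C.1 shows that $\|Wx-r\|$ decays at least as fast as $e^{-t/2}$. The Frobenius length of the step is then $O(\|W(0)x-r\|)$.

A *sequential path* in dimension $d'$ consists of $d'$ steps, starting from $W=I$ and $L=0$, and stays within spectral distance $1/20$ of the unitary group.

**Lemma 2.2.** *Let a sequential path have directions $x_1,\dots,x_{d'}$ and endpoint $R$. Put $\Sigma=\sum_j\Lambda^{-j}x_jx_j^*$, where $\Lambda=e^{Cd'}$ with $C$ large enough. Then the solution of (2.3) from $I$ converges to $R$. It is homotopic to the sequential path through invertible matrices, with endpoints fixed.*

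**Lemma 2.3.** *For $\ell\ge2$ and $0<\eta\le c$, there is a sequential path in dimension $d'\le\exp(C\eta^{-4})$ along which*
$$\|W-\operatorname{diag}(e^{\mathrm i\phi},I)\|=O(\eta),$$
*where $\phi$ moves continuously from $0$ to $2\pi+O(\eta)$.*

Both lemmas are proved in Appendix A. The idea behind Lemma 2.3 is as follows. We first create a block with slightly unequal singular values. We then learn $n$ of its columns, making tiny changes of total Euclidean size $b$ along one further output direction. In a suitable Fourier basis, these changes turn the corresponding unlearned column by an angle of order $\eta^2b^2\log n$.

We repeat this with fresh blocks. The angles add, while the changes to the target add in squares. A full turn therefore changes the target by only $O(1/(\eta\sqrt{\log n}))$, apart from the $O(\eta)$ needed to create the blocks.

*Proof of Theorem 2.1.* Apply Lemma 2.3 with $\eta$ a small multiple of $\varepsilon$, so that the endpoint $R_1$ satisfies $\|R_1-I\|<\varepsilon$. Take $\Sigma$ from Lemma 2.2 and put $d=2d'$. The condition number is $\exp(O(d^2))$, as required. Now let $R$ range over all real targets with $\|R-I\|<\varepsilon$.

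The risk is nonincreasing, so $W$ is bounded. By balancedness the layers are bounded too, and the flow converges to a critical point (Fact C.2). If the limit of $W$ is invertible, then (2.1) forces it to equal $R$, and we call $R$ *good*. Otherwise every limiting layer is singular.

The matrix $W(t)$ is invertible at all finite times. Indeed, (2.3) gives
$$\tfrac{d}{dt}\log\det W=-\operatorname{tr}\big((W^\top W)^{1-1/\ell}\,W^{-1}E\Sigma\big).$$
The right side is bounded, because $(W^\top W)^{1-1/\ell}W^{-1}$ has norm $\|W\|^{1-2/\ell}$. So for a good $R$, the trajectory followed by the segment from $R$ back to $I$ is a loop in $GL_d^+(\mathbb R)$.

We claim that the good targets form an open set, on which the homotopy class of this loop is locally constant. Given a good $R$, choose $t_0$ with $f(A(t_0))<\lambda_{\min}(\Sigma)/400$. For nearby targets $R'$ the same inequality holds, and the trajectories are uniformly close on $[0,t_0]$. After $t_0$, monotonicity of the risk keeps $\|W-R'\|_F<1/20$. Hence $R'$ is good by (2.2). The two tails lie in a common ball of invertible matrices, so the loops are homotopic.

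The target $I$ gives the constant loop. By the two lemmas, $R_1$ is good, and its loop is homotopic to the rotation of one real plane through $2\pi$. This loop is not contractible in $GL_d^+(\mathbb R)$. Thus $I$ and $R_1$ lie in different components of the good set, which proves both assertions. ∎

## 3 Convergence within a logarithmic radius

We next show that the very large dimension and condition number in Theorem 2.1 are unavoidable. Recall that $D=\min\{d,1+\log\kappa\}$.

**Theorem 3.1.** *Suppose that*
$$\|R-I\|\le\frac{c}{\log(2D)}\qquad\text{and}\qquad\max_i\|A_i(0)\|\le\frac{c}{\ell\log(2D)} .$$
*Then gradient flow stays in $\mathcal B_{1/(2\ell)}$, and $f(A(t))\le e^{-\lambda_{\min}(\Sigma)t/2}f(A(0))$ for all $t\ge0$.*

Let $\varepsilon_\ell(d,\kappa)$ be the supremum of all $\varepsilon$ such that the flow from $A=0$ learns every target with $\|R-I\|\le\varepsilon$, under every covariance of condition number at most $\kappa$.

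**Corollary 3.2.** *For $\ell\ge2$ and $D\ge C$,*
$$c/\log D\le\varepsilon_\ell(d,\kappa)\le C/(\log D)^{1/4}.$$

The lower bound is Theorem 3.1. The upper bound is Theorem 2.1, padded with coordinates on which the target is the identity and the variance is $\lambda_{\min}(\Sigma)$.

To prove Theorem 3.1, we expand the flow as a power series in the small matrices that define the problem. We then show that each factor costs only one logarithm.

Fix a positive definite matrix $\Sigma_0=\sum_{\lambda\in\Omega}\lambda P_\lambda$, where $\Omega$ is its set of distinct eigenvalues. For matrices $Y=(Y_1,\dots,Y_k)$ and a function $\chi$ on $\Omega^{k+1}$, put
$$\chi[Y]=\sum_{\lambda_0,\dots,\lambda_k}\chi(\lambda_0,\dots,\lambda_k)\,P_{\lambda_0}Y_1P_{\lambda_1}\cdots Y_kP_{\lambda_k}.$$
A *threshold* is a function $\mathbf 1[\lambda_a\le\rho\lambda_b]$ or $\mathbf 1[\lambda_a<\rho\lambda_b]$, with $\rho>0$.

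**Lemma 3.3.** *If $\chi$ is a product of at most $2k$ thresholds, then*
$$\|\chi[Y]\|\le\big(C\log(2|\Omega|)\big)^k\prod_j\|Y_j\|.$$

To describe dependence on time we use *profiles*. These are locally absolutely continuous functions $h$ on $(0,\infty)$ for which
$$|h|_0=\int|h(s)|\,ds,\qquad |h|_1=|h|_0+\int|(sh(s))'|\,ds,\qquad J(h)=\sqrt{|h|_0\,|h|_1}$$
are finite. All three quantities are unchanged by the dilation $h\mapsto\rho h(\rho\,\cdot)$.

An *atom* of degree $k$ is a matrix function
$$t\mapsto\big(\chi\cdot\lambda_ah(\lambda_at)\big)[Y],$$
where $\chi$ is a product of thresholds and $a\in\{0,\dots,k\}$. Its *weight* is $J(h)$. A *mixture* is a sum or integral of atoms, and its weight is the sum or integral of theirs. Transposing an atom preserves its weight and its number of thresholds. So does multiplying it by a constant matrix, which is appended to $Y$.

**Lemma 3.4.** *Let $F_1$ and $F_2$ be atoms.*

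1. *The product of $F_1(t)$ and $\int_0^tF_2$, in either order, is a mixture whose weight is at most the product of their weights. Each of its atoms has the thresholds of $F_1$ and $F_2$, and one more.*
2. *The function $\int_0^tF_1(s)\,\Sigma_0e^{-(t-s)\Sigma_0}ds$ is a mixture whose weight is at most $C$ times that of $F_1$. Each of its atoms has the thresholds of $F_1$, and one more.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 3.1.* Put $\varepsilon=c/\log(2D)$. If $D=d$, let $\Sigma_0=\Sigma$. Otherwise obtain $\Sigma_0$ by rounding the eigenvalues of $\Sigma$ down to the grid $\lambda_{\min}(\Sigma)(1+\varepsilon)^j$. In both cases $\Sigma=\Sigma_0(I+\Theta)$ with $\|\Theta\|\le\varepsilon$, and $|\Omega|\le2D/\varepsilon$. Hence $\varepsilon\log(2|\Omega|)$ tends to $0$ with $c$, uniformly in $D$.

Put $X_i=\ell A_i$, so that $W_i=I+X_i/\ell$, and define
$$G=E\Sigma_0,\qquad V_i=W_{>i}^\top G(I+\Theta)W_{<i}^\top,\qquad F=\frac1\ell\sum_iW_{>i}V_iW_{<i}-G.$$
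By (2.1), $\dot X_i=-V_i$ and $\dot G=-(G+F)\Sigma_0$. Equivalently,
$$X_i(t)=X_i(0)-\int_0^tV_i,\qquad G(t)=E(0)\Sigma_0e^{-t\Sigma_0}-\int_0^tF(s)\,\Sigma_0e^{-(t-s)\Sigma_0}ds. \tag{3.1}$$

Call $E(0)$, $\Theta$, the $X_i(0)$ and their transposes *letters*. Each letter has norm at most $3\varepsilon$. We solve (3.1) as a formal series, graded by the number of letters. Every monomial of $F$ contains one factor $G$ and at least one further factor $X_j$, $X_j^\top$ or $\Theta$. So the degree-$k$ parts $F^{(k)},G^{(k)},V_i^{(k)},X_i^{(k)}$ are determined, in this order, from the parts of lower degree.

We claim that $G^{(k)}$ and $V_i^{(k)}$ are mixtures of atoms of degree $k$ in the letters, each with at most $2k-2$ thresholds. For $k=1$ they consist of one atom, with profile $e^{-s}$ and weight at most $2$. Inductively, by Lemma 3.4(1), each factor of degree $k'$ other than $G$ contributes at most $2k'-1$ thresholds. So the atoms of $F^{(k)}$ have at most $2k-3$. The claim for $G^{(k)}$ follows from Lemma 3.4(2), and then the claim for $V_i^{(k)}$ follows from Lemma 3.4(1).

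Next we bound the weights. Give a letter weight $1$, and give a primitive the weight of its integrand. The series $(1+x/\ell)^{\ell-1}$ is dominated coefficientwise by $e^x$. By the same induction, the weights of $G^{(k)}$ and $X_i^{(k)}$ are at most the coefficients of $z^k$ in the series $g$ and $x$ defined by
$$g=2z+Cg\big((1+z)e^{2x}-1\big),\qquad x=z+g(1+z)e^x,\qquad g(0)=x(0)=0.$$
The implicit function theorem shows that $g$ and $x$ are analytic near $0$. So the weights are at most $C^k$.

Integrating an atom up to time $t$ replaces $\lambda_ah(\lambda_at)$ by $\int_0^{\lambda_at}h$. This is a function of $\lambda_a$ alone, bounded by $J(h)$, and it can be absorbed into an adjacent matrix $Y_j$. Lemma 3.3 therefore gives
$$\sup_t\|X_i^{(k)}(t)\|\le\big(C\varepsilon\log(2|\Omega|)\big)^k.$$
Treating each value of $\lambda_a$ separately gives the same bound for $\int_0^\infty\|G^{(k)}\|\,dt$, with an extra factor $|\Omega|$.

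For small $c$, the series for $X_i$ thus converges absolutely and uniformly, with $\|X_i(t)\|\le1/2$. The series for $G$ converges absolutely in $L^1$. Their sums solve (3.1), so by uniqueness for the differential equation they coincide with the gradient flow. Finally, apply (2.2) with $s=1-1/(2\ell)$, for which $s^{2\ell-2}\ge1/e$. ∎

## 4 Conclusion

The landscape theorems of Hardt and Ma cannot be strengthened to a convergence theorem that is uniform in the dimension and the covariance, even for targets arbitrarily close to the identity. The loss is small, however: a spectral radius of $c/\log d$, or of $c/\log\log\kappa$, suffices. It remains open where the true exponent in Corollary 3.2 lies between $1/4$ and $1$.

## References

[1] S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019.

[2] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

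[3] B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 2022.

[4] P. Bartlett, D. Helmbold, P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. arXiv:1802.06093, 2018.

[5] M. Beck, S. Robins. *Computing the Continuous Discretely*, 2nd edition. Springer, 2015.

[6] S. Bhat, D. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters*, 2000.

[7] R. Brockett. Control theory and singular Riemannian geometry. In *New Directions in Applied Mathematics*. Springer, 1982.

[8] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

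[9] M. Hardt, T. Ma. Identity matters in deep learning. arXiv:1611.04231, 2016.

[10] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.

[11] A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

[12] M. Sander, P. Ablin, G. Peyré. Do residual neural networks discretize neural ordinary differential equations? NeurIPS, 2022.

[13] L. Wu, Q. Wang, C. Ma. Global convergence of gradient descent for deep linear residual networks. NeurIPS, 2019.

[14] D. Zou, P. Long, Q. Gu. On the global convergence of training deep linear ResNets. ICLR, 2020.

## A Missing proofs in Section 2

Matrix error terms in this appendix are measured in Frobenius norm unless stated otherwise. We use the bounds of Claim C.1 throughout.

### A.1 Proof of Lemma 2.2

Let $Z_j(t)$ denote the $j$-th step. Its destination is $Rx_j$, since learned columns do not move. Put $t_*=2\log\Lambda$, and divide the time of the true flow $W$ into consecutive intervals of lengths $\Lambda^jt_*$, for $j=1,\dots,d'$.

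On the $j$-th interval, rescale time to $[0,t_*]$. The covariance becomes $\Sigma_j=\Lambda^j\Sigma$. Write $x=x_j$ and $L=\operatorname{span}(x_1,\dots,x_{j-1})$. We argue up to the first time at which $\|W-Z_j\|_F=1/20$, and show that this time is never reached.

**Learned columns stay accurate.** Let $f_j=\|E\Sigma_j^{1/2}\|_F^2$. The directions after $x_j$ contribute $O(1/\Lambda)$ to $f_j$, so
$$\dot f_j=-2\langle E\Sigma_j,\mathcal A_W(E\Sigma_j)\rangle\le-\|E\Sigma_j\|_F^2\le-f_j+O(1/\Lambda).$$
It follows that $f_{j+1}(0)=\Lambda f_j(t_*)\le f_j(0)/\Lambda+O(1)$. Since $f_1(0)=O(1)$, we have $f_j=O(1)$ on the $j$-th interval for every $j$. Also $\|\dot W\|_F^2\le-\dot f_j$. Hence
$$\|EP_L\|_F=O(\Lambda^{-1/2}),\qquad\int_0^{t_*}\|\dot W\|_F\,dt=O(\sqrt{t_*}). \tag{A.1}$$

**Comparison with the step.** Splitting $\dot W$ with the projection $\mathcal P_{W,L}$ gives
$$\dot W=-\mathcal S_{W,L}(Exx^*)+O(1/\Lambda)+(\mathrm{id}-\mathcal P_{W,L})(\dot EP_L).$$
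Let $\Xi(t)$ be the integral of the last two terms over $[0,t]$. Integration by parts and (A.1) give $\Xi=O(t_*\Lambda^{-1/2})$.

Put $\Delta=W-\Xi-Z_j$. Since $\|(Z_j-R)x\|=O(e^{-t/2})$, subtracting (2.4) yields
$$\dot\Delta=-\mathcal S_{W,L}(\Delta xx^*)+O\big(e^{-t/2}\|\Delta\|_F+t_*\Lambda^{-1/2}\big).$$
The first term decreases $\|\Delta x\|$ at rate at least $\frac12\|\Delta x\|$. It increases $\|\Delta\|_F$ at rate at most $\frac32\|\Delta x\|$. So $\psi=\|\Delta\|_F+3\|\Delta x\|$ satisfies
$$\dot\psi\le Ce^{-t/2}\psi+Ct_*\Lambda^{-1/2}.$$
By Grönwall's inequality,
$$\sup_{[0,t_*]}\|W-Z_j\|_F\le C\big(\|W(0)-Z_j(0)\|_F+t_*^2\Lambda^{-1/2}\big).$$

The part of $Z_j$ after time $t_*$ has length $O(1/\Lambda)$. So the error over all intervals is at most $C^{d'}t_*^2\Lambda^{-1/2}$, which is below $1/40$ by our choice of $\Lambda$.

On and after the last interval there are no slower directions. There $\dot f_{d'}\le-f_{d'}$ and $\|E\|_F^2\le f_{d'}$. Thus, after that interval, $W$ stays within $O(1/\Lambda)$ of $R$ and converges to $R$. The two paths can be parameterized to stay within $1/20$ of each other, and linear interpolation gives the homotopy. ∎

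### A.2 Proof of Lemma 2.3

We first compute how learning one block drags another.

Let $W_0=W_V\oplus B$ act on $V\oplus K$, within spectral distance $1/20$ of the unitary group. Suppose the learned subspace is $L_V\oplus L_K$, and let $H=K\ominus L_K$ have dimension $n$. Let $(\sigma,u,v)$ be a singular triple of $W_V$, so that $W_Vv=\sigma u$ and $W_V^*u=\sigma v$. With $N=(B^*B)^{1/\ell}$ and $\alpha=\sigma^{2/\ell}$, define the following polynomials in $N$:
$$M=\frac1\ell\sum_{k=0}^{\ell-1}\alpha^{\ell-1-k}N^k,\qquad T=\frac1{\ell^2}\sum_{k=0}^{\ell-1}\alpha^{\ell-1-k}\,\frac{N^k-\alpha^k}{N-\alpha}. \tag{A.2}$$

**Claim A.1.** *Let $\gamma_1,\dots,\gamma_n$ be a basis of $M^{-1}H$ with $\gamma_i^*M\gamma_j=\mathbf 1[i=j]$. Let $a>0$ with $\varrho=na\le c$. There are $n$ steps that learn $H$, along which $W=W_0+O(a\sqrt n+\varrho^2)$. At their end, the $(V,V)$ block of $W$ is*
$$W_V+\zeta\,\mathcal P_{W_V,L_V}(uv^*)+O(\varrho^3),\qquad \zeta=\sigma a^2\Big(\sum_{i<j}\gamma_j^*T\gamma_i+\frac12\sum_j\gamma_j^*T\gamma_j\Big).$$

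*Proof.* Since $M\gamma_i\in H$, we have $(M\gamma_i)^*P_H\gamma_j=\mathbf 1[i=j]$. So the vectors $P_H\gamma_j$ are linearly independent. Let $x_1,\dots,x_n$ be their Gram–Schmidt orthonormalization. Then $\gamma_j$ lies in $L_K+\operatorname{span}(x_1,\dots,x_j)$, and $M\gamma_j$ is orthogonal to $L_K$ and to $x_1,\dots,x_{j-1}$. Consequently
$$c_j:=(M\gamma_j)^*x_j=1/(x_j^*\gamma_j)$$
is positive and $O(1)$.

In step $j$ we use the direction $x_j$, and we take as destination the current value of $Wx_j$ plus $ac_ju$. Each step has length $O(a)$, so $W=W_0+O(\varrho)$ throughout. Write $\dot W=\mathcal A_W(\Gamma)$. By (2.4), $\Gamma$ is supported on the span of the learned subspace and $x_j$.

*First order.* For $\gamma\in K$ we have $\mathcal A_{W_0}(u\gamma^*)=u(M\gamma)^*$. The properties of $\gamma_j$ above therefore give, during step $j$,
$$\mathcal S_{W_0,L}(ux_j^*)=c_j\,u(M\gamma_j)^*.$$
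If the operators in (2.4) were frozen at $W_0$, the residual $Wx_j-r$ would be $-ac_je^{-c_j^2t}u$, where $c_j^2\ge1/2$ by Claim C.1. The matrix $\Gamma$ would be $u\dot\gamma^*$, where
$$\gamma(t)=a\big(\gamma_1+\dots+\gamma_{j-1}+(1-e^{-c_j^2t})\gamma_j\big).$$
The true operators differ from the frozen ones by $O(\varrho)$, and the residual equation contracts at rate $1/2$. Variation of constants gives
$$\Gamma=u\dot\gamma^*+O(a\varrho e^{-t/4}).$$
Integrating over the steps, we get $W=W_0+u(M\gamma)^*+O(\varrho^2)$. Since $\|M\gamma\|=O(a\sqrt n)$, this proves the first assertion.

*Second order.* Put $p=M\gamma$. Taylor's formula now gives
$$\dot W=\mathcal A_{W_0}(\Gamma)+\mathrm D\mathcal A_{W_0}[up^*](u\dot\gamma^*)+O(a\varrho^2e^{-t/4}). \tag{A.3}$$
We compute the $(V,V)$ block of the middle term. Varying the left factors in (2.3) produces matrices that vanish on $V$, so only the right factors contribute. The variation of $W^*W$ is $\sigma(pv^*+vp^*)$. Hence the $(K,V)$ block of the variation of $(W^*W)^{k/\ell}$ is
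$$\sigma\,\frac{N^k-\alpha^k}{N^\ell-\alpha^\ell}\,pv^*,$$
where the quotient is a divided difference, extended by continuity. Since $M=(N^\ell-\alpha^\ell)/(\ell(N-\alpha))$, the block we want is $\sigma(\dot\gamma^*T\gamma)\,uv^*$.

Now take the $(V,V)$ block of (A.3) and apply $\mathcal P_{W_V,L_V}$. The left side is unchanged, because it vanishes on $L_V$. The first term on the right is $\mathcal A_{W_V}(\Gamma_{VV})$. It is killed, because $\Gamma_{VV}$ is supported on $L_V$. Integrating over the $n$ steps completes the proof. ∎

Next we construct blocks on which $T$ and $M$ have different ratios. In $\mathbb C^2$, start from the identity and take one step with direction $e_1$ and destination $e_1+\eta e_2$. Call the result $B_\eta$. Since $\mathcal A_I=\mathrm{id}$,
$$B_\eta=I+\eta e_2e_1^*+O(\eta^2),$$
and its singular values are $1\pm\eta/2+O(\eta^2)$. Form $M$ and $T$ from $B_\eta$ and a number $\sigma$ as in (A.2), and set
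$$\vartheta(\eta,\sigma)=\frac{(M^{-1}TM^{-1})_{22}}{(M^{-1})_{22}}.$$

**Claim A.2.** *If $\ell\ge2$, $0<\eta\le c$ and $|\sigma-1|\le c$, then $\vartheta(\eta,\sigma)=O(1)$ and $\vartheta(2\eta,\sigma)-\vartheta(\eta,\sigma)\asymp\eta^2$.*

*Proof.* Suppose $\dot W=\mathcal A_W(\Gamma)$, and let $N=(W^*W)^{1/\ell}$. Then
$$\tfrac{d}{dt}N^\ell=\frac1\ell\sum_kN^{\ell-1-k}(W^*\Gamma+\Gamma^*W)N^k.$$
The map $Z\mapsto\sum_kN^{\ell-1-k}ZN^k$ is injective, so $\dot N=(W^*\Gamma+\Gamma^*W)/\ell$. During the step that defines $B_\eta$ we have $\Gamma e_2=0$, so $N_{22}$ stays equal to $1$. At the end, $X=\ell(N-I)$ therefore satisfies
$$X_{22}=0,\qquad X=\eta(e_1e_2^*+e_2e_1^*)+O(\eta^2).$$
For every function $F$ with bounded derivatives up to order three, it follows that
$$F(X)_{22}=F(0)+\tfrac12F''(0)\eta^2+O(\eta^3). \tag{A.4}$$

We have $M=m(X)$ and $T=h(X)$, where
$$m(x)=\frac1\ell\sum_{k=0}^{\ell-1}\alpha^{\ell-1-k}(1+x/\ell)^k,\qquad h(x)=\int_0^1m'\big(sx+(1-s)\ell(\alpha-1)\big)\,ds.$$
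Near $(x,\sigma)=(0,1)$, the derivatives of these functions of any fixed order are bounded uniformly in $\ell$. Applying (A.4) to $h/m^2$ and to $1/m$ gives
$$\vartheta(\eta,\sigma)=\frac{h(0)}{m(0)}+\beta(\sigma)\eta^2+O(\eta^3),\qquad\beta(\sigma)=\beta(1)+O(|\sigma-1|).$$

At $\sigma=1$ we have $m(x)=1+m_1x+m_2x^2+\cdots$ with $m_j=\binom{\ell}{j+1}\ell^{-j-1}$, and $h(x)=(m(x)-1)/x$. The coefficient of $x^2$ is $m_3-4m_1m_2+3m_1^3$ in $h/m^2$, and $m_1^2-m_2$ in $1/m$. Hence
$$\beta(1)=m_3-3m_1m_2+2m_1^3=\frac{1-\ell^{-2}}{24}\ge\frac1{32}.\qquad∎$$

*Proof of Lemma 2.3.* Let $\delta=c_1\eta$, where $c_1$ is a small constant chosen below. Implied constants do not depend on $c_1$ until it is fixed. Choose an even $n$ with $\log n\asymp(\eta\delta)^{-2}$, and set
$$a=n^{-5/2},\qquad b=a\sqrt n=n^{-2},\qquad\varrho=na=n^{-3/2}.$$
Then $\varrho^2\le b$ and $\varrho^3\le b^2$.

We proceed in rounds. Between rounds, $W$ is the direct sum of a matrix $W_V$ on the space $V$ used so far and the identity on unused coordinates. The learned subspace is $L_V=V\ominus\mathbb Ce_0$. Initially $V=\mathbb Ce_0$ and $W_V=1$.

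**One round.** Take a fresh space $K=\mathbb C^{2n}$. With $n$ steps, create on it the direct sum $B$ of $n/2$ copies of $B_{2\eta}$ followed by $n/2$ copies of $B_\eta$. Each of these steps affects only its own $2\times2$ block.

Let $(\sigma,u,v)$ be a singular triple of $W_V$ with $\sigma$ closest to $1$. We verify below that $|\sigma-1|\le c$. Normalizing the vector $M^{-1}e_2$ in each copy gives an $M$-orthonormal basis $g_1,\dots,g_n$ of $M^{-1}H$. In this basis the form $T$ is diagonal. Its entries $\vartheta_k$ equal $\vartheta(2\eta,\sigma)$ for $k\le n/2$, and $\vartheta(\eta,\sigma)$ otherwise. Apply Claim A.1 with
$$\gamma_j=n^{-1/2}\sum_{k=1}^n\omega^{-jk}g_k,\qquad\omega=e^{2\pi\mathrm i/n},$$
and then replace $V$ by $V\oplus K$.

To compute $\zeta$, note that $\gamma_j^*T\gamma_i=\frac1n\sum_k\vartheta_k\omega^{(j-i)k}$, and that
$$\frac n2+\sum_{s=1}^{n-1}(n-s)\omega^{sk}=\begin{cases}\frac{\mathrm in}{2}\cot(\pi k/n),&1\le k<n,\\[2pt] n^2/2,&k=n.\end{cases}$$
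The cotangents sum to zero over $1\le k<n$. Therefore
$$\zeta=\frac{\sigma a^2}{2}\Big(n\vartheta_n+\mathrm i\big(\vartheta(2\eta,\sigma)-\vartheta(\eta,\sigma)\big)\sum_{k=1}^{n/2}\cot\frac{\pi k}{n}\Big).$$
The last sum is of order $n\log n$. By Claim A.2,
$$\zeta=\mathrm i\theta+O(b^2),\qquad\theta\asymp\eta^2b^2\log n\asymp b^2/\delta^2. \tag{A.5}$$
In particular $\theta^2=O(b^2)$.

**The state between rounds.** We consider rounds only as long as the angles $\theta$ sum to at most $14$. There are $O(\delta^2/b^2)$ such rounds. On $\mathbb Ce_0\oplus L_V$, write
$$W_V=\begin{pmatrix}w&q^*\\y&U\end{pmatrix},$$
and let $U_0$ be the direct sum of the blocks $B$ used so far.

The columns learned in a round differ from those of $B$ by $O(b)$ in total, and they never change afterwards. Different rounds use different columns, so these errors add in squares:
$$\|q\|+\|U-U_0\|_F=O(\delta).$$
To control the remaining column, define
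$$z=(W_VW_V^*-I)e_0=\big(|w|^2+\|q\|^2-1,\ \ \bar wy+Uq\big),\qquad\nu=\|z\|+\delta.$$

Assume inductively that $\nu\le c\eta$. Then $\big||w|-1\big|+\|y\|=O(\nu)$, and so
$$W_V=\operatorname{diag}(w/|w|,U_0)+O(\nu). \tag{A.6}$$
It follows that $\sigma=1+O(\nu)$. The singular values of $U_0$ are at distance at least $\eta/3$ from $1$, so the component of $v$ in $L_V$ has norm $O(\nu/\eta)$. Let $u_0,v_0,z_0$ denote coordinates along $e_0$. From $\sigma u_0=wv_0+O(\delta)$ we obtain
$$u_0\bar v_0=w|v_0|^2/\sigma+O(\delta)=w\big(1+O(\nu/\eta)\big). \tag{A.7}$$

At the block diagonal matrix in (A.6), the projection $\mathcal P$ is $Z\mapsto Ze_0e_0^*$. By Claim A.1 and (A.5), the next round changes the $(V,V)$ block by
$$\Delta=\mathrm i\theta\,\bar v_0\,ue_0^*+O(\theta\nu+b^2). \tag{A.8}$$

**The error stays small.** After this round, the new vector $z_+$ has $K$-component $O(b)$. Its $V$-component is $z+(\Delta W_V^*+W_V\Delta^*)e_0+O(b^2)$.

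We have $z^*u=(\sigma^2-1)u_0$ and $z^*W_Ve_0=z_0w+O(\nu^2)$, where $z_0$ is real. Put $\mu=u_0\bar v_0\bar w$. Then (A.8) gives
$$\|z_+\|^2-\|z\|^2=2\operatorname{Re}\Big(\mathrm i\theta\big((\sigma^2-1)\mu-z_0\bar\mu\big)\Big)+O(\theta\nu^2+b^2).$$
By (A.7), $\operatorname{Im}\mu=O(\delta)$, so the first term is also $O(\theta\nu^2)$. Since $b^2=O(\theta\delta^2)$, we conclude that
$$\|z_+\|^2+\delta^2\le(1+C\theta)\big(\|z\|^2+\delta^2\big).$$
Initially $z=0$, and the angles sum to at most $14$. Hence $\nu=O(\delta)=O(c_1\eta)$ throughout. This closes the induction when $c_1$ is small.

**The phase makes a full turn.** By (A.7) and (A.8), a round multiplies $w$ by $1+\mathrm i\theta+O(c_1\theta)$. Fix $c_1$ small enough that this increases $\arg w$ by between $\theta/2$ and $2\theta$. Stop after the first round in which the accumulated argument reaches $2\pi$. At that point the angles sum to at most $4\pi+1<14$. Finally, learn $e_0$ with its current image as the destination, which causes no motion.

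Between rounds, (A.6) holds and $\|U_0-I\|=O(\eta)$. During a round, $W$ moves by $O(\eta)$ in spectral norm and $w$ moves by $O(b)$. So the whole path has the stated form, with $\phi=\arg w$. Its dimension is $1+O(n\delta^2/b^2)=O(n^5)=\exp(O(\eta^{-4}))$. ∎

## B Missing proofs in Section 3

### B.1 Proof of Lemma 3.3

First suppose that $\chi$ has at most $k$ thresholds. Let $\iota(\lambda)\in\{1,\dots,|\Omega|\}$ be the rank of $\lambda$ in increasing order. Every threshold has the form $\mathbf 1[\iota(\lambda_a)\le m(\lambda_b)]$ for some function $m$ with values in $\{0,\dots,|\Omega|\}$. It therefore equals
$$\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\theta m(\lambda_b)}\,e^{-\mathrm i\theta\iota(\lambda_a)}\sum_{j=0}^{|\Omega|}e^{-\mathrm ij\theta}\,d\theta .$$
The sum over $j$ is a Dirichlet kernel, with $L^1$ norm $O(\log(2|\Omega|))$ [11]. A product of unimodular functions of single variables merely inserts unitary matrices around the $Y_j$. So each threshold costs a factor $O(\log(2|\Omega|))$, which proves this case.

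Now suppose that $\chi$ has up to $2k$ thresholds. We may assume that $\chi$ is not identically zero, and discard thresholds with $a=b$. In the coordinates $\xi_a=\log\lambda_a$, each threshold is a half-space constraint on a difference $\xi_a-\xi_b$. Add $2k+2$ constraints defining a box whose interior contains the finite set $(\log\Omega)^{k+1}$.

Each right-hand side can be chosen from an open interval without changing its constraint on this finite set. Choose them generically, so that any bounding hyperplanes with a common point have linearly independent normals.

Apply Fact C.3 to the resulting polytope, which has at most $2^{4k+2}$ faces. The normals of the difference constraints lie in a space of dimension $k$, so at most $k$ of these constraints are tight on any face. The box constraints hold on the whole finite set. Thus $\chi$ is a signed sum of at most $2^{4k+2}$ products of at most $k$ thresholds each, and the first case applies. ∎

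### B.2 Proof of Lemma 3.4

**Part 1.** Multiplying two expressions of the form $\chi[Y]$ concatenates their lists of matrices, identifies the two adjacent eigenvalue variables, and multiplies their scalar functions. Let $F_1$ have profile $h$ and index $a$, and let $F_2$ have profile $g$ and index $b$. Then
$$\lambda_ah(\lambda_at)\int_0^{\lambda_bt}g=\int_0^\infty\mathbf 1[\rho\lambda_a\le\lambda_b]\;\lambda_ah_\rho(\lambda_at)\,\frac{d\rho}{\rho},\qquad h_\rho(s)=h(s)\,\rho s\,g(\rho s).$$
Fubini's theorem and the product rule give
$$\int|h_\rho|_0\frac{d\rho}\rho=|h|_0|g|_0,\qquad\int|h_\rho|_1\frac{d\rho}\rho\le|h|_1|g|_1.$$
By Cauchy–Schwarz, $\int J(h_\rho)\,d\rho/\rho\le J(h)J(g)$.

**Part 2.** We must convolve $\lambda_ah(\lambda_at)$ with $\lambda_ke^{-\lambda_kt}$. A smooth dyadic partition of unity splits $h$ into pieces $h_j$ supported in $[2^j,2^{j+2}]$, with $\sum_j|h_j|_0=|h|_0$ and $\sum_j|h_j|_1\le C|h|_1$. By Cauchy–Schwarz, $\sum_jJ(h_j)\le CJ(h)$.

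After a dilation, it therefore suffices to treat $\mu h(\mu t)$, where $h$ is supported in $[1,4]$ and $\mu=2^{-j}\lambda_a$. Put $p=\int|h|$ and $q=\int|h'|$. Then $p\le J(h)$ and $\sqrt{pq}\le J(h)$.

With $\rho=\lambda_k/\mu$, the convolution equals both $\mu u_\rho(\mu t)$ and $\lambda_kv_\rho(\lambda_kt)$, where
$$u_\rho(s)=\int_0^sh(x)\,\rho e^{-\rho(s-x)}dx,\qquad v_\rho(s)=\int_0^{s/\rho}h(x)\,e^{-(s-\rho x)}dx.$$
We use the first form for $\rho\ge1$ and the second for $\rho<1$, writing
$$\mathbf 1[\rho\ge1]\,u_\rho=\mathbf 1[\rho\ge1]\,u_1+\int_1^\infty\mathbf 1[\rho\ge r]\,\partial_ru_r\,dr,$$
$$\mathbf 1[\rho<1]\,v_\rho=\mathbf 1[\rho<1]\,v_1-\int_0^1\mathbf 1[\rho\le r]\,\partial_rv_r\,dr.$$
Every term has one new threshold, and a profile that does not depend on the eigenvalues. It remains to bound the weights.

The profile $u_1=v_1$ is a superposition of exponentials shifted by at most $4$, with total absolute mass $p$. Its weight is $O(p)$. For $r<1$,
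$$\partial_rv_r(s)=\int_0^{s/r}xh(x)\,e^{-(s-rx)}dx-\frac{s}{r^2}\,h(s/r).$$
The first term has weight $O(p)$ for the same reason. The second is a dilate of $xh(x)$, so it has weight $O(J(h))$. We count these as two separate atoms.

For $r\ge1$, let $k_r(s)=rse^{-rs}\mathbf 1[s>0]$ and $g_r=r\,\partial_ru_r$. Then
$$g_r=h*k_r'=h'*k_r,\qquad g_r'=h*k_r''=h'*k_r'.$$
With the weight $1+s$, the total absolute masses of $k_r$, $k_r'$ and the measure $k_r''$ are $O(1/r)$, $O(1)$ and $O(r)$ respectively. Hence
$$|g_r|_0\le C\min\{p,q/r\},\qquad|g_r|_1\le C\min\{rp,q\}.$$
It follows that
$$\int_1^\infty J(g_r)\frac{dr}r\le C\int_0^\infty\min\{p\sqrt r,\ q/\sqrt r\}\frac{dr}r=O(\sqrt{pq})=O(J(h)).\qquad∎$$

## C Toolbox

**Claim C.1.** *Suppose $\|W^*W-I\|\le1/2$, and give matrices the Frobenius inner product.*

1. *The operator $\mathcal A_W$ is self-adjoint, with spectrum in $[1/2,3/2]$. The same holds for $\mathcal S_{W,L}$ on the matrices that vanish on $L$.*
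2. *The operators $\mathcal A_W$, $\mathcal A_W^{-1}$, $\mathcal P_{W,L}$ and $\mathcal S_{W,L}$, together with their first two real derivatives in $W$, are bounded by absolute constants.*

*Proof.* In the singular bases of $W$, the operator $\mathcal A_W$ multiplies the $(a,b)$ entry by an average of the numbers $\sigma_a^{2(\ell-1-k)/\ell}\sigma_b^{2k/\ell}$. These all lie in $[1/2,3/2]$. The operator $\mathcal S_{W,L}$ is a Schur complement of $\mathcal A_W$, so it obeys the same bounds.

For the derivatives, expand the powers of $W^*W$ and $WW^*$ in (2.3) as binomial series around $I$. The exponents lie in $[0,1]$, so all coefficients have modulus at most $1$. The series and their derivatives therefore converge with absolute bounds. The other operators are built from $\mathcal A_W$ and $\mathcal Q$ by products and by inverses of norm at most $2$. ∎

**Fact C.2** (Łojasiewicz [8]). *Every bounded gradient flow trajectory of a real analytic function converges to a critical point.*

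**Fact C.3** (Brianchon–Gram; see [5]). *Let $P$ be a convex polytope, given as an intersection of closed half-spaces. For a face $F$, let $C_F$ be the intersection of those half-spaces whose boundary contains $F$. Then*
$$\mathbf 1_P=\sum_F(-1)^{\dim F}\,\mathbf 1_{C_F},$$
*where the sum runs over all nonempty faces of $P$, including $P$ itself.*
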